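\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\numberwithin{equation}{section}

\title{The Price Of Tapering Without Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Gradu and Recht showed that a greedy rule tapers a medication optimally when the dose response is a linearly progressing opponent process (LPOP). We study how far this extends among all summable linear opponent processes, for protocols that know the response but learn an arbitrary natural progression online. The answer depends on the ratio $\rho$ of the total negative effect of a dose to its total positive effect. For $\rho\ge1$, either the greedy rule is exactly optimal, or every safe protocol without preview takes an infinite cumulative dose on an instance where a planner needs at most one unit. If both phases of the response are log-concave, the first case occurs exactly for LPOPs. For $1/2\le\rho<1$, the optimal competitive ratio is $\Theta(\tau(1-\rho)^{-3/2})$ in the worst case over responses that are largest at time zero and stay positive for $\tau\ge2$ steps. No finite preview improves this order. Finally, for an explicit family with $\rho>1$ and instances that can be met with doses at most one, avoiding exponential dose escalation with preview $L$ costs a constraint violation of order exactly $1/L$.
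\end{abstract}

\section{Introduction}

A dose taken today relieves symptoms now and causes withdrawal later, so one would expect a good taper to require planning. Gradu and Recht \cite{GR} found a setting in which it does not. They model the response to a dose as an \emph{opponent process}, a positive phase followed by a negative one, and minimize the cumulative dose subject to a floor on well-being. For the subclass of \emph{linearly progressing} opponent processes (LPOPs), they prove that it is optimal to take the \emph{minimum effective dose} (MED), the least amount that meets the next constraint.

The LPOP condition enters their proof as the inequality needed for an exchange argument. It excludes simple responses, such as one that peaks after the first step. It is natural to hope that greedy dosing, or some other online rule, stays nearly optimal outside this class. This paper shows when that hope fails and by how much. In Section~\ref{sec:prelim}, we set up the comparison between an online protocol and a planner who knows the future. The main parameter is the \emph{tolerance ratio} $\rho$, the mass of the negative phase divided by the mass of the positive phase. Throughout, the response is linear, summable and known, and the natural progression of well-being is arbitrary.

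In Section~\ref{sec:full}, we prove a dichotomy for $\rho\ge1$. Either the MED is optimal on every instance, or every safe protocol with the same information takes an infinite cumulative dose on an instance that a planner solves with at most one unit. When $\rho>1$, the cumulative dose grows exponentially, even if a small fixed violation of the constraint is allowed. For responses with log-concave phases, the dividing line is exactly the LPOP condition. In that class the hypothesis of \cite{GR} cannot be weakened, even if the MED is replaced by any rule with the same information and optimality by any finite competitive ratio.

In Section~\ref{sec:partial}, we turn to $\rho<1$. The MED can still escalate exponentially, but a protocol that smooths its doses always has a finite competitive ratio. For $\rho\ge1/2$, over responses that are largest at time zero and have a positive phase of length $\tau\ge2$, the worst case of the optimal ratio is $\tau(1-\rho)^{-3/2}$ up to universal constants. The same order holds for every finite preview of the natural progression. The exponent comes from diffusion: to cancel a concentrated withdrawal with a spread-out benefit, the doses must undo a random walk.

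In Section~\ref{sec:forecast}, we ask whether a forecast prevents escalation when $\rho>1$. For an explicit family of responses with delayed withdrawal, no finite forecast does so safely. On instances that can be met with doses at most one, preview $L$ makes a violation of order $1/L$ both necessary and sufficient.

\section{Related Work}\label{sec:related}

\paragraph{Tapering and Tolerance.} Opponent processes are due to Solomon \cite{Solomon}. The linear model, the LPOP class and the optimality of the MED are from Gradu and Recht \cite[Theorem 4.2]{GR}, which is the closest earlier result. Nouri and Tupper \cite{NT} later computed dosing schedules numerically in a model of tolerance. We are not aware of a published converse to the theorem of \cite{GR}, or of competitive bounds for general opponent processes.

\paragraph{Greedy Solutions of Linear Programs.} The MED solves a triangular linear complementarity problem. Mangasarian \cite{Mangasarian} and Cottle and Pang \cite{CP} studied when such a solution also solves a linear program. Our preliminary Lemma~\ref{lem:catchup} belongs to this theory, and its proof is the exchange argument of \cite{GR} with a general replacement schedule. Our contribution concerns what happens to all protocols when its criterion fails. Online covering algorithms \cite{BN} do not apply here, since they need nonnegative coefficients and may raise past variables.

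\paragraph{Control Limitations and Preview.} When $\rho>1$, the system has a real nonminimum-phase zero. Weighting a signal by powers of such a zero is a classical source of performance limits \cite{SBG}, and Lemma~\ref{lem:noreturn} uses this idea. Preview is known to reduce the competitive ratio to $1+O(\lambda^L)$, with $\lambda<1$, in unconstrained control with well-conditioned costs \cite{LinHu}. It also has exponentially diminishing value for safety under the assumptions of \cite{LO}. Our lower bounds show that tapering can behave differently. The upper bound in Section~\ref{sec:forecast} adapts the averaging of fixed-horizon plans introduced by Lin et al.\ \cite{AFHC}.

\section{Problem Setting and Preliminaries}\label{sec:prelim}

Sequences are indexed by $t\ge0$ and vanish at negative times. We write $*$ for convolution and $e_j$ for a unit dose at time $j$. As in \cite{GR}, doses $u_t\ge0$ determine well-being through
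\[
y_{t+1}=(g*u)_t+y^{\mathrm{nat}}_{t+1},
\]
where $g$ is the impulse response and $y^{\mathrm{nat}}$ is the natural progression. The latter includes the effects of any doses taken before time $0$. We call $d_t=y_{\min}-y^{\mathrm{nat}}_{t+1}$ the \emph{demand}. A schedule $u\ge0$ is \emph{safe} if $(g*u)_t\ge d_t$ for all $t$, that is, if $y_{t+1}\ge y_{\min}$. It is \emph{$\eta$-safe} if $(g*u)_t\ge d_t-\eta$ for all $t$. The planner's cost $\OPT(d)$ is the infimum of $\|u\|_1$ over safe schedules.

\paragraph{Opponent Processes.} We use the definitions of \cite{GR}, with the standing assumption $\|g\|_1<\infty$.

\begin{definition}[Opponent Process]\label{def:opp}
A summable $g$ is an \emph{opponent process} if there is $\tau\ge1$ with $g(k)>0$ for $k<\tau$ and $g(k)\le0$ for $k\ge\tau$. Its \emph{tolerance ratio} is
\[
\rho=\frac{\sum_{k\ge\tau}|g(k)|}{\sum_{k<\tau}g(k)}.
\]
It is an \emph{LPOP} if some $\alpha\in[0,1)$ satisfies $g(k+1)\le\alpha g(k)$ for $0\le k<\tau-1$ and $|g(k+1)|\ge\alpha|g(k)|$ for $k\ge\tau$.
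\end{definition}

Under a constant dose, the benefit eventually disappears if $\rho=1$ and turns into harm if $\rho>1$. Let $G(z)=\sum_kg(k)z^k$. By the sign pattern of $g$, the function $z^{-\tau}G(z)$ decreases strictly from $+\infty$ on $(0,1]$. So if $\rho\ge1$, then $G$ has a unique zero $z_0\in(0,1]$, and
\begin{equation}\label{eq:sign}
G>0\ \text{ on }(0,z_0),\qquad G<0\ \text{ on }(z_0,1].
\end{equation}
We have $z_0<1$ exactly when $\rho>1$. In that case, we say that a schedule \emph{escalates} if
\[
\liminf_{T\to\infty}\;z_0^{T}\sum_{t\le T}u_t>0 .
\]

\paragraph{Protocols.} A \emph{protocol with preview $L$} knows $g$ and chooses $u_t$ as a function of $d_0,\dots,d_{t+L}$. The MED
\[
u_t=\frac1{g(0)}\Big(d_t-\sum_{k\ge1}g(k)u_{t-k}\Big)_+
\]
has preview $0$, which we also call \emph{no preview}. So does every rule based on past well-being, including the integral controller of \cite{GR}.

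\begin{definition}[Optimal Competitive Ratio]
$R_L(g)$ is the infimum of all $R$ for which some protocol with preview $L$ produces a safe schedule with $\|u\|_1\le R\cdot\OPT(d)$ whenever $\OPT(d)<\infty$. It is $\infty$ if there is no such $R$.
\end{definition}

Randomization cannot lower this ratio, because the expected schedule of an almost surely safe protocol is safe. We say that \emph{the MED is optimal for $g$} if, for every demand and every horizon $T$, it minimizes $\sum_{t<T}u_t$ subject to the first $T$ constraints. This implies $R_0(g)=1$. It can be tested by asking how much it costs to make up for one missed dose.

\begin{definition}[Catch-Up Schedule]
A \emph{catch-up schedule} is a sequence $c\ge0$ with $c_0=0$ and $(g*c)_t\ge g(t)$ for all $t\ge1$.
\end{definition}

\begin{lemma}\label{lem:catchup}
The MED is optimal for an opponent process $g$ if and only if $g$ has a catch-up schedule with $\|c\|_1\le1$.
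\end{lemma}

The proof is in Appendix~\ref{app:catchup}. An LPOP has the catch-up schedule $\alpha e_1$, which recovers the theorem of \cite{GR}.

\section{Tapering Under Full Tolerance}\label{sec:full}

In this section, we show that $R_0(g)$ is either $1$ or $\infty$ when $\rho\ge1$. Two demands suffice for the lower bound:
\[
d^{\mathrm{zero}}=(0,0,0,\dots),\qquad d^{\mathrm{miss}}=(0,g(1),g(2),\dots).
\]
A planner meets the first by taking nothing and the second by taking the single dose $e_0$. A protocol without preview must choose the same $u_0$ for both.

\begin{theorem}\label{thm:dichotomy}
Let $g$ be an opponent process with $\rho\ge1$, and suppose that the MED is not optimal for $g$.
\begin{enumerate}
\item[(i)] Every protocol without preview that is safe on $d^{\mathrm{zero}}$ and $d^{\mathrm{miss}}$ takes an infinite cumulative dose on one of them. In particular, $R_0(g)=\infty$.
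\item[(ii)] If $\rho>1$, there is $\eta>0$, depending only on $g$, such that every protocol without preview that is $\eta$-safe on both demands escalates on one of them.
\end{enumerate}
\end{theorem}

For part (ii), we need a lemma showing that a single large dose commits the individual to escalation. Its proof is in Appendix~\ref{app:noreturn}.

\begin{lemma}\label{lem:noreturn}
Let $\rho>1$ and $\Delta=z_0/(g(0)(1-z_0))$. Suppose that $u\ge0$, $M\ge0$ and $(g*u)_t\ge-M$ for all $t$. Then either $u_t\le M\Delta$ for all $t$, or $u$ escalates.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
For a catch-up schedule $c$, define $C(z)=\sum_tc_tz^t$ and $H(z)=\sum_{t\ge1}((g*c)_t-g(t))z^t$. Both series have nonnegative coefficients and no constant term, and
\begin{equation}\label{eq:factor}
G(z)\,(1-C(z))=g(0)-H(z).
\end{equation}
They converge on $[0,1)$ if $c$ is bounded, and on $[0,1]$ if $c$ is summable. We show that if the conclusion fails, then there is a catch-up schedule with $\|c\|_1\le1$. By Lemma~\ref{lem:catchup}, this contradicts the hypothesis.

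First let $\rho=1$, and suppose that a protocol is safe with finite cumulative dose on both demands. Its schedule $u$ on $d^{\mathrm{zero}}$ satisfies $g*u\ge0$ and $\sum_t(g*u)_t=G(1)\|u\|_1=0$. Hence $g*u=0$, and so $u_0=0$. Its schedule $c$ on $d^{\mathrm{miss}}$ has the same first dose, so $c$ is a summable catch-up schedule. Setting $z=1$ in \eqref{eq:factor} gives $H(1)=g(0)>0$, and therefore $H<g(0)$ on $(0,1)$. Since $G>0$ on this interval, \eqref{eq:factor} gives $C<1$ there. Letting $z\uparrow1$ yields $\|c\|_1\le1$.

Now let $\rho>1$. Here (ii) implies (i), so suppose that (ii) fails. For each $n\ge1$ there is then a protocol that is $(1/n)$-safe on both demands and escalates on neither. Let $u^{(n)}$ be its schedule on $d^{\mathrm{miss}}$. Lemma~\ref{lem:noreturn}, applied first on $d^{\mathrm{zero}}$ and then on $d^{\mathrm{miss}}$, gives
\[
u^{(n)}_0\le\Delta/n,\qquad u^{(n)}_t\le(\|g\|_1+1)\Delta\quad\text{for all }t.
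\]
A subsequence converges coordinatewise to a bounded $c\ge0$ with $c_0=0$. Each constraint involves finitely many doses, so $c$ is a catch-up schedule. Setting $z=z_0$ in \eqref{eq:factor} gives $H(z_0)=g(0)$, and therefore $H>g(0)$ on $(z_0,1)$. Since $G<0$ on this interval by \eqref{eq:sign}, we again get $C<1$ there. Letting $z\uparrow1$ yields $\|c\|_1\le1$.
\end{proof}

We next identify the dividing line for regularly shaped responses. Call a nonnegative sequence $x$ \emph{log-concave} if its support is an interval on which $x_{k+1}/x_k$ is nonincreasing. We say that $g$ has \emph{log-concave phases} if $\max(g,0)$ and $\max(-g,0)$ are log-concave. This allows a gradual onset, a plateau, and a pause before withdrawal begins. It includes the two-pole responses $c_1\lambda^k-c_2\beta^k$ with $c_1>c_2>0$ and $0<\lambda<\beta<1$, since each of their phases is a geometric sequence times a positive concave one.

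\begin{theorem}\label{thm:converse}
For an opponent process $g$ with $\rho\ge1$ and log-concave phases, the following are equivalent: (a) $g$ is an LPOP; (b) the MED is optimal for $g$; (c) $R_0(g)<\infty$.
\end{theorem}

\begin{proof}
That (a) implies (b) is the theorem of \cite{GR}, and Theorem~\ref{thm:dichotomy} gives the equivalence of (b) and (c). Assume (b). If $\tau=1$, then $g$ is an LPOP with $\alpha=0$. So let $\tau\ge2$ and put $\alpha=g(1)/g(0)>0$.

Lemma~\ref{lem:catchup} provides a summable catch-up schedule $c$. Its constraint at time $1$ says that $c_1\ge\alpha$. Define the tails $Q_k=-\sum_{j\ge k}g(j)$ for $k\in\mathbb Z$. Because $\rho\ge1$, all of them are nonnegative. Summing $(g*c)_t\ge g(t)$ over $t\ge k+1$ gives
\begin{equation}\label{eq:tails}
Q_{k+1}\ \ge\ \sum_{j\ge1}c_jQ_{k+1-j}\ \ge\ \alpha Q_k\qquad(k\ge0).
\end{equation}
Since $Q_\tau>0$, the negative phase has infinite support.

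By log-concavity, this support is $\{k:k\ge k_0\}$ for some $k_0\ge\tau$, and the ratios $\beta_k=|g(k+1)|/|g(k)|$ are nonincreasing on it. For $k\ge k_0$, we obtain
\[
\alpha Q_k\le Q_{k+1}=\sum_{j\ge k}\beta_j|g(j)|\le\beta_kQ_k .
\]
Thus $|g(k+1)|\ge\alpha|g(k)|$ for $k\ge k_0$, and this also holds trivially for $\tau\le k<k_0$. Moreover, $\alpha\le Q_{k_0+1}/Q_{k_0}<1$. Finally, log-concavity of the positive phase gives $g(k+1)/g(k)\le\alpha$ for $k<\tau-1$. Hence $g$ is an LPOP.
\end{proof}

\begin{remark}\label{rmk:fragile}
Two simple features place a response with $\rho\ge1$ under Theorem~\ref{thm:dichotomy}, with no log-concavity assumption. The first is a delayed peak. A catch-up schedule with $\|c\|_1\le1$ gives $g(t)\le\max_{k<t}g(k)$ for $t\ge1$, so it forces $g(0)=\max g$. The second is finite support together with $\tau\ge2$, which \eqref{eq:tails} excludes. Consequently, truncating any LPOP with $\rho>1$ and $\tau\ge2$ far out in its tail produces responses, arbitrarily close to it in $\ell_1$, on which every safe protocol without preview can be made to escalate.
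\end{remark}

\begin{example}
Log-concavity cannot be dropped from Theorem~\ref{thm:converse}. Let $G(z)=(1-2z^3)/(1-z/4-z^2/2)$. Then $g=(1,\frac14,\frac9{16},-\frac{111}{64},-\frac{39}{256},\dots)$, all later terms are negative, and $G(1)=-4$. This is an opponent process with $\rho>1$, and it is not an LPOP since $g(2)>g(1)$. However, $\frac14e_1+\frac12e_2$ is a catch-up schedule, so the MED is optimal.
\end{example}

\section{Tapering Under Partial Tolerance}\label{sec:partial}

When $\rho<1$, a constant dose has a lasting benefit. This is not enough to keep the MED under control.

\begin{example}\label{ex:med}
Let $g=(1,1,-\frac32,0,\dots)$, so that $\rho=3/4$. On $d^{\mathrm{miss}}$, the MED takes $u_{2n}=0$ and $u_{2n+1}=(3/2)^n$, while a planner takes one unit in total.
\end{example}

Here the MED answers each withdrawal spike with a single dose, and half of that dose's benefit is wasted. Smoothing the doses avoids most of this waste. The main theorem of this section shows that smoothing gives a finite ratio, and that its worst-case order cannot be improved.

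\begin{theorem}\label{thm:partial}
\leavevmode
\begin{enumerate}
\item[(i)] Every opponent process with $\rho<1$ satisfies
\[
R_0(g)\le5\cdot\frac{\max g}{g(0)}\cdot\frac{\tau}{(1-\rho)^{3/2}}.
\]
\item[(ii)] For all $\tau\ge2$, $\rho\in(0,1)$ and $L\ge0$, there is an opponent process $g$ with these values of $\tau$ and $\rho$, with $g(0)=\max g$ and log-concave phases, such that
\[
R_L(g)\ge\frac\rho4\cdot\frac{\tau}{(1-\rho)^{3/2}}.
\]
\end{enumerate}
\end{theorem}

Let $h$ be the indicator sequence of $\{0,\dots,\tau-1\}$. For the upper bound, we construct a course of doses that gives $\tau$ steps of relief and then covers all of its own withdrawal.

\begin{lemma}\label{lem:kernel}
If $\rho<1$, there is a schedule $p\ge0$ with $g*p\ge g(0)h$ and $\|p\|_1\le5\tau(1-\rho)^{-3/2}$.
\end{lemma}

\begin{proof}
Put $\delta=1-\rho$, $\theta=1-\delta/2$ and $q_k=|g(k)|/\sum_{j<\tau}g(j)$. Then $(q_k)_{k<\tau}$ is a probability distribution with some mean $\bar k$ and variance at most $\tau^2/4$, and $\sum_{k\ge\tau}q_k=\rho$. For real $x$, let
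\[
\phi(x)=\exp\big(-2\delta(x-\tau/2)^2/\tau^2\big).
\]
On $[0,\tau]$ we have $\phi\ge e^{-\delta/2}\ge\theta$. Jensen's inequality for the exponential gives
\begin{equation}\label{eq:jensen}
\sum_{k<\tau}q_k\phi(x-k)\ \ge\ e^{-\delta/2}\phi(x-\bar k)\ \ge\ \theta\,\phi(x-\bar k)\qquad(x\in\mathbb R).
\end{equation}
Define $(\mathcal Bf)(x)=\theta^{-1}\sum_{k\ge\tau}q_kf(x-k+\bar k)$ and $F=\sum_{n\ge0}\mathcal B^n\phi$. Then $F=\phi+\mathcal BF$, and $F$ is a nonnegative combination of translates of $\phi$ with total weight
\[
\sum_{n\ge0}(\rho/\theta)^n=2\theta/\delta .
\]
Applying \eqref{eq:jensen} to each translate, we get
\begin{equation}\label{eq:cover}
\sum_{k<\tau}q_kF(x-k)\ \ge\ \theta F(x-\bar k)\ \ge\ \theta(\mathcal BF)(x-\bar k)\ =\ \sum_{k\ge\tau}q_kF(x-k).
\end{equation}

Set $p_t=F(t)/\theta$ for integers $t\ge0$. For $t<\tau$, no negative effect has started, so $(g*p)_t\ge g(0)p_t\ge g(0)$. For $t\ge\tau$, the value $(g*p)_t$ is a positive multiple of
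\[
\sum_{k<\tau}q_kF(t-k)-\sum_{\tau\le k\le t}q_kF(t-k),
\]
which is nonnegative by \eqref{eq:cover}. Finally, $\phi$ is unimodal with maximum $1$, so each of its translates sums over the integers to at most $1+\int\phi=1+\tau\sqrt{\pi/(2\delta)}$. Hence
\[
\|p\|_1\le\frac2\delta\Big(1+\tau\sqrt{\frac{\pi}{2\delta}}\Big)\le(2+\sqrt{2\pi})\,\tau\delta^{-3/2}\le5\tau\delta^{-3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}(i)]
The protocol computes the MED $v$ for the response $h$, and takes it in courses:
\[
v_t=\Big(d_t-\sum_{k=1}^{\tau-1}v_{t-k}\Big)_+,\qquad u=\frac{p*v}{g(0)}.
\]
This needs no preview, and it is safe because $g*u\ge h*v\ge d$. The response $h$ has the catch-up schedule $e_1$, so $v$ is optimal for $h$ by Lemma~\ref{lem:catchup}. If $u^\star$ is safe for $g$, then $(\max g)\,u^\star$ is safe for $h$, since $g\le(\max g)\,h$. Therefore $\|v\|_1\le(\max g)\OPT(d)$. The claim follows from $\|u\|_1=\|p\|_1\|v\|_1/g(0)$.
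\end{proof}

For the lower bound, let $a=h/\tau$ be the uniform distribution on $\{0,\dots,\tau-1\}$. We use the following bound on its convolution powers, stated by Mattner and Roos \cite[inequality (5)]{MR}, who trace it to Bretagnolle:
\begin{equation}\label{eq:conc}
\max_k a^{*n}_k\le\frac{\sqrt{8/\pi}}{\tau\sqrt n}\qquad(\tau\ge2,\ n\ge1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:partial}(ii)]
Fix $N\ge1$, to be chosen below, and an integer $K>\max\{L+1,N\tau\}$. Let
\[
g=h-\rho\tau e_K,\qquad d^{i}=e_1-\rho\tau e_{K+i}\quad(i=0,1).
\]
The response $g$ has the required properties. Since $\tau\ge2$, the single dose $e_i$ is safe for $d^i$, so $\OPT(d^i)\le1$.

The two demands agree before time $K$. A safe protocol with preview $L$ therefore takes the same $u_0$ and $u_1$ on both, and the constraint at time $1$ gives $u_0+u_1\ge1$. Choose $j\in\{0,1\}$ with $u_j\ge1/2$, and let $u$ be the protocol's schedule on $d^{1-j}$. The constraint at time $t+K$ gives
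\begin{equation}\label{eq:step}
(a*u)_{t+K}\ge\rho\,u_t\qquad\text{for }t=j\text{ and for all }t\ge2 .
\end{equation}
We claim that
\begin{equation}\label{eq:walk}
(a^{*n}*u)_{j+nK}\ge\rho^nu_j\qquad(n\ge1).
\end{equation}
The case $n=1$ is \eqref{eq:step}. For $n\ge1$, every $k$ in the support of $a^{*n}$ satisfies $j+nK-k\ge n(K-\tau+1)\ge2$. Hence \eqref{eq:step} gives the inductive step
\[
(a^{*(n+1)}*u)_{j+(n+1)K}=\sum_ka^{*n}_k\,(a*u)_{(j+nK-k)+K}\ \ge\ \rho\,(a^{*n}*u)_{j+nK}.
\]

The left side of \eqref{eq:walk} involves only doses in the window $[\,j+nK-n(\tau-1),\ j+nK\,]$. By \eqref{eq:conc}, the total dose in this window is at least $\frac12\rho^n\tau\sqrt{\pi n/8}$. The first $N$ windows are disjoint because $K>N\tau$. Thus
\begin{equation}\label{eq:sum}
R_L(g)\ge\frac\tau2\sqrt{\frac\pi8}\,\sum_{n=1}^N\sqrt n\,\rho^n .
\end{equation}
Log-convexity of the gamma function gives $\Gamma(n+\frac12)\le\sqrt n\,\Gamma(n)$, so the binomial series yields
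\[
\sum_{n\ge1}\sqrt n\,\rho^n\ \ge\ \sum_{n\ge1}\frac{\Gamma(n+\frac12)}{\Gamma(n)}\rho^n\ =\ \frac{\sqrt\pi}2\cdot\frac{\rho}{(1-\rho)^{3/2}}.
\]
As $N\to\infty$, the right side of \eqref{eq:sum} tends to at least $\frac{\pi}{8\sqrt2}\rho\tau(1-\rho)^{-3/2}$. Since $\pi/(8\sqrt2)>1/4$, a large enough $N$ proves the claim.
\end{proof}

The two proofs explain the exponent in the same way. Withdrawal has to be compensated for about $n=(1-\rho)^{-1}$ rounds. Doing so efficiently requires doses spread over the width $\tau\sqrt n$ of an $n$-step random walk. The cost is the product of these two quantities.

\section{Tapering With A Forecast}\label{sec:forecast}

We now allow both a preview and a small violation of the constraint. Suppose that the demand can be met with doses in $[0,U]$, where $U$ is known. For each $n\ge0$, let $w^{(n)}\in[0,U]^{n+1}$ minimize the \emph{recent} dose $\sum_{t=n-L}^nw_t$ subject to the constraints at times $0,\dots,n$, with ties broken lexicographically. Consider the protocol
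\begin{equation}\label{eq:average}
u_t=\frac1{L+1}\sum_{n=t}^{t+L}w^{(n)}_t .
\end{equation}
It has preview $L$ and never exceeds the dose $U$.

\begin{proposition}\label{prop:average}
Let $g$ be an opponent process, and let $u^\star$ be any safe schedule with doses in $[0,U]$. Then \eqref{eq:average} satisfies $\|u\|_1\le\|u^\star\|_1$ and is $\eta_L$-safe, where
\[
\eta_L=U\sum_k|g(k)|\min\Big\{1,\frac k{L+1}\Big\}.
\]
If $u^\star$ vanishes from time $T_0$ on, then $u$ vanishes from time $T_0+L$ on.
\end{proposition}

\begin{proof}
By optimality, $\sum_{t=n-L}^nw^{(n)}_t\le\sum_{t=n-L}^nu^\star_t$. Summing over $n$ and dividing by $L+1$ bounds the cumulative dose. If $u^\star$ vanishes from $T_0$ on, the right side is zero for $n\ge T_0+L$, which gives the last claim. For safety, observe that
\[
(L+1)(g*u)_t-\sum_{n=t}^{t+L}(g*w^{(n)})_t=\sum_{k\le t}g(k)\Big(\sum_{n=t-k}^{t-k+L}w^{(n)}_{t-k}-\sum_{n=t}^{t+L}w^{(n)}_{t-k}\Big).
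\]
After common terms cancel, each inner sum has $\min\{k,L+1\}$ terms in $[0,U]$. The right side is therefore at least $-(L+1)\eta_L$. Since $(g*w^{(n)})_t\ge d_t$ for $n\ge t$, we conclude that $(g*u)_t\ge d_t-\eta_L$.
\end{proof}

If $\sum_kk|g(k)|<\infty$, then $\eta_L=O(1/L)$. We show that this rate cannot be improved in general, even if the only goal is to avoid escalation.

\begin{definition}[Delayed Withdrawal]\label{def:delayed}
An opponent process with $\tau\ge2$ has \emph{delayed withdrawal} if its negative phase has support $\{K,\dots,K+m-1\}$ with $m\ge\tau$ and $K\ge2m$, and the numbers
\[
b_i=-g(K+i)\quad(0\le i<m),\qquad\mu_i=\min_{0\le j<\tau}\frac{b_{i+j}}{g(j)}\quad(0\le i\le m-\tau)
\]
satisfy $\mu_-:=\min_i\mu_i\le1<\max_i\mu_i=:\mu_+$.
\end{definition}

The last condition says that withdrawal outweighs the benefit throughout some window of length $\tau$, but not throughout every such window. It implies $\rho\ge\mu_+>1$. An example with log-concave phases is
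\[
g=(2,1,0,0,0,0,0,0,-1,-3,-2,-1,0,\dots),\qquad(\mu_0,\mu_1,\mu_2)=(\tfrac12,\tfrac32,1).
\]

\begin{theorem}\label{thm:forecast}
Let $g$ have delayed withdrawal. There is $\epsilon>0$, depending only on $(g(j))_{j<\tau}$ and $(b_i)_{i<m}$, such that for every $L\ge0$ there are two demands with the following properties. Each has a safe, finitely supported schedule with doses in $[0,1]$. Every protocol with preview $L$ that is $\eta$-safe on both, where
\[
0\le\eta\le\epsilon\min\Big\{1,\frac K{L+1}\Big\},
\]
escalates on one of them.
\end{theorem}

For these responses and $U=1$, Proposition~\ref{prop:average} gives $\eta_L\le\frac32\|g\|_1\min\{1,K/(L+1)\}$. The two bounds thus match in both $K$ and $L$. In the proof, an early choice starts one of two chains of compensating doses. The chain stays at constant size until the preview has run out, and is then amplified.

\begin{proof}
\emph{The two chains.} Let $N=\lceil(L+1)/K\rceil$. Set $P_1=1$ and $P_{n+1}=\mu_{i_n}P_n$, where the index $i_n$ attains $\mu_-$ if $n<N$ and $P_n>1$, and attains $\mu_+$ otherwise. By induction, $P_n\in[\mu_-,\mu_+]$ for $n\le N$. After that, $P_n$ grows by the factor $\mu_+$ at each step. Hence
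\begin{equation}\label{eq:recip}
\sum_{n\ge1}\frac1{P_n}\le\Lambda N,\qquad\Lambda:=\frac{\mu_+}{\mu_-(\mu_+-1)}.
\end{equation}
For $\ell\in\{0,1\}$, define \emph{marked times} by $r^\ell_1=K+\ell m$ and $r^\ell_{n+1}=r^\ell_n+K+i_n$. Consecutive terms of $r^0_1<r^1_1<r^0_2<\cdots$ differ by at least $m$, since $K\ge2m$. The negative phase of any one dose therefore meets at most one marked time.

\emph{The planner's schedules.} Let $j_n$ attain the minimum defining $\mu_{i_n}$. For $\gamma>0$, put $\kappa_\ell=\gamma\,b_{\ell(m-1)}/g(1-\ell)$. The schedule $v^\ell$ consists of an initial dose $\gamma/g(1-\ell)$ at time $\ell$ and, for $n=1,\dots,N$, an $n$th dose $\kappa_\ell P_n/g(j_n)$ at time $r^\ell_n-j_n$. These times are distinct, and all but the first exceed $1$. Since $P_n\le\mu_+$ for $n\le N$, we can fix $\gamma$, independently of $K$ and $L$, so that every dose is at most $1$.

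We have $(g*v^\ell)_1=\gamma$. The initial dose contributes $-\kappa_\ell P_1$ at $r^\ell_1$. The $n$th dose contributes $\kappa_\ell P_n$ at $r^\ell_n$, and it contributes $-\kappa_\ell P_nb_{i_n+j_n}/g(j_n)=-\kappa_\ell P_{n+1}$ at $r^\ell_{n+1}$. There are no other negative contributions at marked times. So $g*v^\ell\ge0$ at $r^\ell_n$ for $n\le N$, and at $r^{1-\ell}_n$ for all $n$.

\emph{The demands.} Define
\[
d^\ell_t=\begin{cases}\min\{(g*v^0)_t,\ (g*v^1)_t\}&t\le r^1_N,\\(g*v^\ell)_t&t>r^1_N.\end{cases}
\]
Then $v^\ell$ is safe for $d^\ell$, and $d^\ell_1=\gamma$. Moreover, $d^{1-\ell}\ge0$ at $r^\ell_n$ for every $n$. The demands agree up to time $r^1_N\ge NK\ge L+1$, so the protocol takes the same $u_0$ and $u_1$ on both.

\emph{Escalation.} Put $\kappa=\min\{\kappa_0,\kappa_1\}/4$ and $\epsilon=\min\{\gamma/2,\ \kappa/(4\Lambda)\}$. Since $N\le2\max\{1,(L+1)/K\}$, we have $\eta\le\gamma/2$ and $\eta\Lambda N\le\kappa/2$. The constraint at time $1$ gives $g(1)u_0+g(0)u_1\ge\gamma/2$. So some $\ell$ satisfies $g(1-\ell)u_\ell\ge\gamma/4$, and hence $b_{\ell(m-1)}u_\ell\ge\kappa$.

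Let $u$ be the protocol's schedule on $d^{1-\ell}$, and let $E_n=\sum_{j<\tau}g(j)u_{r^\ell_n-j}$ be its total positive effect at time $r^\ell_n$. The constraints at these times give $E_1\ge\kappa-\eta$ and
\[
E_{n+1}\ \ge\ \sum_{j<\tau}b_{i_n+j}\,u_{r^\ell_n-j}-\eta\ \ge\ \mu_{i_n}E_n-\eta .
\]
Dividing by $P_{n+1}$, iterating, and using \eqref{eq:recip}, we get $E_n/P_n\ge\kappa-\eta\Lambda N\ge\kappa/2$ for all $n$. Since $P_n\to\infty$, the doses are unbounded. The demand is bounded below, so $u$ escalates by Lemma~\ref{lem:noreturn}.
\end{proof}

\section{Conclusion \& Discussion}

For responses with $\rho\ge1$ and log-concave phases, the condition introduced by Gradu and Recht is exactly what is needed for competitive tapering without preview. Below $\rho=1$, a finite ratio is always possible, and its worst case diverges with exponent $3/2$. All of our lower bounds give the protocol the exact response, so system identification cannot remove them.

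These are worst-case statements about a linear model, and they are not clinical recommendations. The lower bounds rely on natural progressions that are not monotone, and we do not know how the picture changes under the monotone model also considered in \cite{GR}. The response in Theorem~\ref{thm:partial}(ii) has a latency that grows with $L$ and with $(1-\rho)^{-1}$, so particular responses may admit much smaller ratios. It also remains open to characterize the responses with $\rho\ge1$ for which some finite preview gives a finite competitive ratio.

\appendix

\section{Proof of Lemma~\ref{lem:catchup}}\label{app:catchup}

Suppose that the MED is optimal, and run it on the demand $(0,g(1),g(2),\dots)$. The result $c$ is a catch-up schedule. The schedule $e_0$ is safe for this demand, so $\sum_{t<T}c_t\le1$ for every $T$.

Conversely, let $c$ be a catch-up schedule with $\|c\|_1\le1$, and fix a demand and a horizon $T$. The optimal schedules for this horizon form a nonempty compact set. Let $u$ be its lexicographically smallest element. Suppose that $u_t>0$ and $(g*u)_t>d_t$ for some $t<T$. For small $\epsilon>0$, lower $u_t$ by $\epsilon$, and raise $u_s$ by $\epsilon c_{s-t}$ for $t<s<T$. The constraints up to time $t$ still hold. At a time $s>t$, the effect changes by $\epsilon((g*c)_{s-t}-g(s-t))\ge0$. The cumulative dose does not increase, so the new schedule is optimal and lexicographically smaller than $u$, which is a contradiction. Hence, at each time, either $u_t=0$ or the constraint is tight. Together with safety, this identifies $u$ as the MED. \qed

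\section{Proof of Lemma~\ref{lem:noreturn}}\label{app:noreturn}

Let $S_k=\sum_{i\le k}g(i)z_0^i$. This sequence starts at $g(0)$, increases until $k=\tau-1$, and is then nonincreasing with limit $G(z_0)=0$. Hence
\[
0\le S_k=-\sum_{i>k}g(i)z_0^i\le\|g\|_1z_0^k .
\]
Consider the discounted effect
\[
W_T=\sum_{t\le T}z_0^t(g*u)_t=\sum_{j\le T}u_jz_0^jS_{T-j}.
\]
Since $u\ge0$, the bounds on $S_k$ give
\[
g(0)\,z_0^Tu_T\ \le\ W_T\ \le\ \|g\|_1\,z_0^T\sum_{j\le T}u_j .
\]
Suppose that $u_t>M\Delta$ for some $t$. Using $g*u\ge-M$, we obtain for every $T\ge t$ that
\[
\|g\|_1\,z_0^T\sum_{j\le T}u_j\ \ge\ W_T\ \ge\ W_t-\frac{Mz_0^{t+1}}{1-z_0}\ \ge\ g(0)\,z_0^t\,(u_t-M\Delta).
\]
The right side is positive and does not depend on $T$, so $u$ escalates. \qed

\end{document}
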